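# On the Average Linearity of Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of linear layers and layer normalization (LN), called an LN-Net, can fit any labeling of a finite sample. We ask how much of this nonlinearity is left when the signs of its weight matrices are chosen at random. For any depth, width and weights, we prove that the predicted label then changes at most once along a line on average, as it does for a linear classifier. With $g$ normalization groups in each of $L$ layers the bound becomes $g^L$, and it is attained. ReLU layers do not raise it.

On Gaussian inputs, this forces a random LN-Net to be unbalanced or nearly linear: its mean squared distance to a halfspace is at most an absolute constant times its mean squared class imbalance. The same mechanism constrains every individual network. No LN-Net agrees with a nonconstant rational function on an open set, whereas $g\ge2$ groups compute every bounded univariate rational function of degree $n$ exactly, at optimal depth $\log_g n+O(1)$.

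## 1. Introduction

Layer normalization (Ba et al., 2016) was designed to stabilize training, but it is also a nonlinear map. Ni et al. (2024) studied LN-Nets, in which LN is the only nonlinearity. They showed that an LN-Net can beat every linear map on a Fisher-type ratio, whose best linear value they call LSSR. They also showed that width 3 and depth $O(m)$ suffice to fit any labels on $m$ points.

They further argued that normalizing groups of neurons separately (LN-G) amplifies the nonlinearity. That argument assumes that a Hessian norm measures nonlinearity. A separation free of this assumption was later proved for one hidden layer (Ni et al., 2025).

The networks behind these results have carefully placed weights. Every LN layer divides by a square root, and taking the other root is the same as negating the next weight matrix. A network with $L$ LN layers therefore belongs to a family of $2^L$ *sign copies*, all equally likely under the usual initializations. We ask: **how nonlinear can this family be as a whole?**

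Along any line, the family has at most $2^L$ label changes in total, one per copy. A single copy can take all of them, but then every other copy has a constant label on that line. With $g$ groups per layer, the largest possible average is exactly $g^L$. This measures the amplification by groups at every depth, with no assumption on the weights.

We then pass from lines to Gaussian data. On average, the decision boundary of a sign copy is no larger than a hyperplane through the origin. Since that hyperplane is the smallest balanced boundary, a nearly balanced random LN-Net must be nearly linear.

Finally, we remove the randomness. The algebraic conjugates of one network obey the same degree bound as its sign copies. This gives functions, such as $1/(1+x^2)$, that two groups compute exactly and that no LN-Net of any size computes on any interval.

## 2. Preliminary and Notation

**Layer Normalization.** For $\epsilon\ge0$, spherical projection is
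$$SP_\epsilon(h)=\frac{h}{\sqrt{\|h\|^2+\epsilon}},\qquad SP_0(0)=0 .$$
Let the columns of $O$ be an orthonormal basis of the mean-zero subspace of $\mathbb R^k$. Then LN with stabilizer $\epsilon$ is $h\mapsto\sqrt k\,O\,SP_{k\epsilon}(O^\top h)$. So LN on $k$ neurons and SP on $\mathbb R^{k-1}$ are interchangeable between linear layers (compare Ni et al., 2024, Lemma 1). We work with SP.

**Networks.** A *network* $f:\mathbb R^d\to\mathbb R$ is a composition of affine maps and layers of two kinds.

- A *normalization layer* splits its input into $g\ge1$ groups and $\kappa\in\{0,1\}$ skip blocks. It applies SP to each group and leaves the skip block unchanged.
- A *ReLU layer* applies $h\mapsto(h+\sqrt{h^2+\epsilon})/2$ to some coordinates. This is ReLU when $\epsilon=0$.

Each use of SP or ReLU is a *gate*, and each gate may have its own $\epsilon\ge0$. We number the gates $1,\dots,n$ in order of evaluation. A gate is *singular* at an input where the quantity under its root is zero.

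The *depth* $L$ is the number of normalization layers. An *LN-Net* has $L\ge1$, one group per layer, and no skip blocks or ReLU layers.

**Definition 1 (Branching number).** The branching number of a network is
$$G=\prod_{l=1}^L(g_l+\kappa_l).$$

An LN-Net has $G=1$, and replacing LN by LN-G gives $G=g^L$. If $F$ is a ReLU network, a residual block $LN(x+F(x))$ contributes a factor 1, while $x+F(LN(x))$ contributes a factor 2.

**Definition 2 (Sign copies).** For $s\in\{\pm1\}^n$, the copy $f^s$ is obtained by multiplying the square root in gate $i$ by $s_i$. We write $\mathbb E_s$ for the uniform average over $s$. A random network is *sign-symmetric* if $f^s$ has the law of $f$ for every $s$.

Flipping an SP gate negates its outgoing weights. Flipping a ReLU gate negates its incoming weights, its bias and its outgoing weights. Hence a network is sign-symmetric if its nonlinear layers alternate with dense layers whose parameters are independent and symmetric about zero. No moment or scale condition is needed. Every bound below on $\mathbb E_s$ also holds in expectation for any sign-symmetric network.

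**Definition 3 (Crossing number).** For $F:\mathbb R\to\mathbb R$, let $K(F)$ be the supremum, over $t_0<\dots<t_j$, of the number of changes in the label sequence $\mathbf 1[F(t_i)>0]$.

## 3. The Average Linearity of LN

In this section, we bound the average crossing number and show that the bound is attained.

### 3.1 Lifting a Network

We begin with an LN-Net. Write the output of its $l$-th layer as $H_l/r_l$, with $H_0=x$ and $r_0=1$. Then
$$H_l=W_lH_{l-1}+b_lr_{l-1},\qquad r_l^2=\|H_l\|^2+\epsilon r_{l-1}^2,\qquad f=\frac{w^\top H_L+b\,r_L}{r_L}.\tag{1}$$
The decision boundary is thus described by $L$ quadratic equations and one linear equation in $(x,r_1,\dots,r_L)$. These equations do not involve $s$, so the $2^L$ copies share their solutions. The next lemma extends (1) to all networks.

**Lemma 1.** *Let $x(t)=v_0(t)/z_0(t)$, where $z_0$ and the entries of $v_0$ are polynomials of degree at most $k\ge1$ in one or several variables $t$. Give these variables weight 1. There are weighted indeterminates $r_1,\dots,r_n$ and polynomials*

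- *$Q_i\in\mathbb R[t,r_1,\dots,r_{i-1}]$, of weighted degree at most twice the weight of $r_i$;*
- *$u,z\in\mathbb R[t,r_1,\dots,r_n]$, of weighted degree at most $kG$,*

*with the following property. Wherever $z_0\neq0$ and no gate of $f^s$ is singular, there are nonvanishing analytic functions $r_i^s(t)$ at which*
$$r_i^2=Q_i,\qquad z\ne0,\qquad f^s(x(t))=u/z .$$
*The function $r_i^s$ depends only on $s_1,\dots,s_i$, and it changes sign with $s_i$.*

*Proof.* We keep the current layer in the form $v/z$, where $v$ and $z$ have weighted degree at most $D$. Initially $D=k$. An affine map replaces $v$ by $Wv+bz$.

Suppose gate $i$ has input $H/z$. Give $r_i$ the weight $D$, and put
$$Q_i=\|H\|^2+\epsilon z^2,\qquad r_i^s=s_i\,z\sqrt{\|H/z\|^2+\epsilon}.$$
A ReLU gate outputs $\frac12(H+r_i)/z$, so $D$ is unchanged. An SP gate outputs $H/r_i$. After a normalization layer, take as common denominator the product of its $r_i$, multiplied by $z$ if there is a skip block. This replaces $D$ by $(g+\kappa)D$. ∎

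### 3.2 Crossings of the Sign Copies

**Theorem 1.** *Let $f$ be any network with branching number $G$. Let $x(t)=v_0(t)/z_0(t)$, $t\in\mathbb R$, be as in Lemma 1, with $z_0$ having no real zero. Then*
$$\mathbb E_s\,K(f^s\circ x)\le kG .$$
*In particular, the sign copies of an LN-Net change label at most once along any line on average.*

*Proof.* Adding test points never decreases the number of label changes, and there are finitely many copies. So it suffices to bound the average number of changes along one finite nonempty set $T\subset\mathbb R$.

First lower the output bias slightly. This preserves all labels on $T$ and makes every value $f^s(x(t))$, $t\in T$, nonzero.

Next increase the stabilizer of gate $i$ by $\eta_i>0$, obtaining $f_\eta$. At each input,
$$f^s=\lim_{\eta_n\to0}\cdots\lim_{\eta_1\to0}f^s_\eta .\tag{2}$$
Indeed, when $\eta_i\to0$, the input of gate $i$ is fixed and all later gates are still continuous. We may therefore assume that all stabilizers are positive, without changing any sign on $T$. Each $u^s(t)=u(t,r^s(t))$ is then analytic on $\mathbb R$ and nonzero on $T$.

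Now eliminate the roots, starting from $U_n=u$. The product $U_i(r_i)U_i(-r_i)$ is even in $r_i$. Replace $r_i^2$ by $Q_i$ in it, and call the result $U_{i-1}$. Each step at most doubles the weighted degree. By the last sentence of Lemma 1,
$$U_0(t)=\prod_{s\in\{\pm1\}^n}u^s(t),\qquad \deg U_0\le2^nkG .$$
This polynomial is nonzero on $T$. Each label change of $f^s$ between consecutive points of $T$ gives a zero of $u^s$ between them. Orders of vanishing of analytic functions add, so all copies together have at most $2^nkG$ changes. ∎

For example, any LN-Net that fits alternating labels on $m\ge2$ collinear points, such as the one constructed by Ni et al. (2024), shares this property with at most a fraction $1/(m-1)$ of its copies.

### 3.3 Amplifying the Crossings by Groups

**Proposition 1.** *For every sequence $(g_l,\kappa_l)_{l\le L}$ and every $\epsilon\ge0$, there is a network on $\mathbb R$ whose LN groups have 3 neurons and for which*
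$$K(f^s)=\prod_{l=1}^L(2p_l+\kappa_l),$$
*where $p_l$ is the number of positive signs in layer $l$. Hence $\mathbb E_sK(f^s)=G$.*

*Proof.* Let $\beta(y)=\delta/\sqrt{y^2+\delta^2}$ with $\delta>0$. It is a constant multiple of the second coordinate of $SP_\epsilon(\sqrt{1+\epsilon}\,y/\delta,\,1)$.

For a layer with parameters $(g,\kappa)$, put $c_j=1+j/(4g)$ for $0\le j\le g$, and $a_j=(c_{j-1}+c_j)/2$. Let the layer send a scalar $y$ to
$$\psi(y)=3\kappa(y-1)+3\sum_{j=1}^gs_j\,\beta(y-a_j).$$
For small $\delta$ and all signs, we have $\psi(c_j)<1$ for every $j$, $\psi(a_j)>2$ if $s_j=1$, and $\psi(2)>2$ if $\kappa=1$.

Call an interval a *traversal* of a continuous function if the function is at most 1 at one endpoint and at least 2 at the other. Read in the appropriate direction, a traversal of $y(t)$ visits the values $c_0,a_1,c_1,\dots,a_g,c_g,2$ in order. It therefore contains $2p+\kappa$ traversals of $\psi(y(t))$ with disjoint interiors.

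Start from $y(t)=t$, compose the layers, and subtract $3/2$. This gives $K(f^s)\ge\prod_l(2p_l+\kappa_l)$. The right side has mean $G$, so Theorem 1 forces equality for every $s$. ∎

When $G=1$, the all-positive copy of this network has $2^L$ crossings, and the others have none.

**Summary.** The largest possible average crossing number is exactly $G$. Width, ReLU and ungrouped LN leave it at 1, while groups multiply it. Does agreement with a linear classifier in this statistic force any resemblance in the whole input space? We turn to this next.

## 4. Balanced LN-Nets Are Nearly Linear

In this section, inputs follow the standard Gaussian measure $\gamma$ on $\mathbb R^d$, and $E_s=\{f^s>0\}$.

### 4.1 Size of the Decision Boundary

The Gaussian perimeter of a set $E$ is
$$\operatorname{Per}(E)=\sup\Big\{\int_E(\operatorname{div}\xi-x\cdot\xi)\,d\gamma:\ \xi\in C_c^1(\mathbb R^d;\mathbb R^d),\ \|\xi\|\le1\Big\}.$$
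For a smooth set, it is the integral of the Gaussian density over the boundary.

**Theorem 2.** *Let $f$ have branching number $G$, and let $X,Y\sim\gamma$ be independent. For $0\le\theta\le\pi$,*
$$\mathbb E_s\operatorname{Per}(E_s)\le\frac G{\sqrt{2\pi}},\qquad \mathbb E_s\Pr\big[\mathbf 1_{E_s}(X)\ne\mathbf 1_{E_s}(X\cos\theta+Y\sin\theta)\big]\le\frac{G\theta}\pi .$$

The proof is in Appendix A. For $G=1$, both bounds are the exact values for a halfspace through the origin. The perimeter bound is sharp for every $G$: feed $\lambda x_1$ to the network of Proposition 1 and let $\lambda\to\infty$.

### 4.2 Imbalance Controls Nonlinearity

Define the class imbalance, the distance to linear classifiers and the barycenter by
$$m(E)=2\gamma(E)-1,\qquad \operatorname{dist}(E)=\inf_{H\text{ halfspace}}\gamma(E\triangle H),\qquad b(E)=\int_Ex\,d\gamma .$$
LSSR is the least ratio of within-class to total variance attained by a linear map. For the classes $E$ and $E^c$, the total covariance is $I$ and the between-class covariance is $4bb^\top/(1-m^2)$. Thus
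$$\operatorname{LSSR}(E)=1-\frac{4\|b(E)\|^2}{1-m(E)^2},$$
which we set to 1 if one class is null. A balanced halfspace has LSSR equal to $1-2/\pi$.

**Theorem 3.** *There is an absolute constant $C$ such that every network with $G=1$, of any depth, width and input dimension, satisfies*
$$\mathbb E_s\operatorname{dist}(E_s)^2\le C\,\mathbb E_s\,m(E_s)^2,\qquad \mathbb E_s\operatorname{LSSR}(E_s)\le1-\frac2\pi+C\,\mathbb E_s\,m(E_s)^2 .$$
*In particular, if all copies are balanced, then each is a linear classifier almost everywhere.*

The proof is in Appendix B. The theorem says that no sign-symmetric initialization of an LN-Net gives classifiers that are both nearly balanced and far from linear. Two examples show its limits.

**The exponent is sharp.** Take $f=x_1/\sqrt{x_1^2+x_2^2}+\sin\eta$ with $\eta>0$ small. Both copies select a sector of angle $\pi+2\eta$, so $m=2\eta/\pi$. Put $\tau=\tan\eta$. On each line $x_1=a\in(-2\tau,-\tau)$, the function $f$ is positive for $2<|x_2|<3$ and negative for $0<x_2<1$. A halfspace is wrong on the whole of one of these three intervals. Hence the distance to a halfspace is at least a constant times $m$.

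**One group is necessary.** All copies of the two-group network
$$\frac{x_1}{\sqrt{x_1^2+x_3^2}}+\frac{x_2}{\sqrt{x_2^2+x_4^2}}$$
are odd and almost everywhere nonzero, hence balanced. Yet its positive set is $\{x_1|x_4|+x_2|x_3|>0\}$ up to a null set, which is not a halfspace.

**Summary.** With one group, a random network pays for nonlinearity with class imbalance. With two groups it need not. These statements concern averages, and a trained network is free to choose its signs. The next section shows what remains true for every choice.

## 5. Exact Capacity of a Single Network

### 5.1 An Obstruction for LN

**Definition 4 (Height).** Let $F$ be analytic on a ball, with $P(x,F(x))=0$ for an irreducible $P\in\mathbb R[x,y]$. Its height is
$$\operatorname{ht}(F)=\deg_xP/\deg_yP,$$
where $\deg_x$ is the total degree in $x$.

This is the usual height of an algebraic function. For a rational function $p/q$ in lowest terms, it equals the degree $\max(\deg p,\deg q)$.

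**Theorem 4.** *If a network with branching number $G$ agrees with an analytic function $F$ on a ball, then $F$ is algebraic and $\operatorname{ht}(F)\le G$. Moreover, no LN-Net agrees with a nonconstant rational function on a ball.*

Height is not the only obstruction. An LN layer sends $(1,x)$ to the point of the unit circle at angle $\theta=\arctan x$. We can say exactly which multiples of this angle further layers can reach.

**Theorem 5.** *Let $\epsilon=0$ and $\alpha>0$. Some LN-Net agrees with $\cos(\alpha\arctan x)$ on an interval if and only if $\alpha\in\{1,\frac12,\frac14,\dots\}$.*

Both proofs are in Appendix C.

### 5.2 Removing the Obstruction by Groups

**Theorem 6.** *Let $g\ge2$ and $\epsilon\ge0$. Let $F$ be a nonconstant rational function of degree $n$ that is bounded on $\mathbb R$. Among networks of arbitrary width with $g$ groups per layer and no skip blocks or ReLU layers, the least depth $L$ that computes $F$ exactly on $\mathbb R$ satisfies*
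$$\lceil\log_gn\rceil\le L\le\lceil\log_gn\rceil+2 .$$

The lower bound follows from Theorem 4, and it holds even if $F$ is required only on an interval. The construction is in Appendix D.

**Summary.** The number $G$ that governs the average over signs also bounds the algebraic complexity of each copy. Two groups compute $1/(1+x^2)$ with three layers. One group cannot compute it at any depth or width.

## 6. Related Work

The closest work is that of Ni et al. (2024, 2025). The first compares LN with LN-G through a Hessian norm. The second proves that one hidden layer is not universal with a single LN, but becomes universal with many groups. Approximation results are also known for LN next to an activation (Ni et al., 2026) and for flows associated with LN (Cai and Tai, 2026). These do not conflict with Section 5, which concerns exact representation. We know of no earlier separation of LN from LN-G that allows the LN-Net unlimited depth and width.

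For random networks, Hanin and Rolnick (2019) bound the expected number of ReLU activation regions under density and gradient assumptions. Kogan et al. (2025) find one expected zero crossing for one-dimensional ReLU networks in the infinite-width limit. Theorem 1 gives this upper bound at every finite size, for every sign-symmetric law, and with LN present. Jacot et al. (2019) analyze LN at infinite width, and Teney et al. (2024) study its effect on the complexity of random networks empirically. Francazi et al. (2024) show that untrained networks can favor one class. Theorem 3 shows that this is unavoidable when $G=1$, unless the classifier is nearly linear.

Several of our tools are borrowed. Multiplying over the signs of radicals is classical; Nie et al. (2008) use it for sums of distances. Averaging over sign flips to obtain a distribution-free count follows Wendel (1962). Proposition 1 adapts the folding construction of Telgarsky (2016). The random circle in Appendix A is the device used by Kane (2011) for polynomial threshold functions. Theorem 3 relies on the stability theorem of Barchiesi et al. (2017).

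## 7. Conclusion

The sign copies of an LN-Net average at most one label change per line, and groups multiply this allowance by exactly their number at each layer. From this we derived a trade-off between imbalance and nonlinearity at initialization. The same lifting gave limits on exact representation that hold at every depth and width.

**Limitation and Future Work.** Sections 3 and 4 do not describe trained networks, and Section 5 does not restrict approximation. If LN and ReLU are adjacent, with no dense layer between them, centering can make a standard initialization fail to be sign-symmetric. Our bounds then apply to the sign copies but need not apply to that initialization. We have not characterized all functions computed by LN-Nets, and we do not know whether Theorem 3 extends beyond Gaussian inputs.

## Appendix A. Proof of Theorem 2

Suppose first that all stabilizers are positive. Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, and put $F^s=\chi\circ f^s$.

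Fix $X$ and $Y$. The curve $X_\theta=X\cos\theta+Y\sin\theta$, $|\theta|<\pi$, satisfies the hypothesis of Theorem 1 with $t=\tan(\theta/2)$ and $k=2$. For real $a,a'$ we have
$$|\chi(a)-\chi(a')|=\int\big|\mathbf 1[a>c]-\mathbf 1[a'>c]\big|\,\chi'(c)\,dc .$$
Sum this identity along a partition of the curve, apply Theorem 1 to each network $f-c$, and refine the partition. We obtain
$$\mathbb E_s\int_{-\pi}^\pi\Big|\frac d{d\theta}F^s(X_\theta)\Big|\,d\theta\le2G .$$

Now let $X,Y$ be Gaussian. For every $\theta$, the pair $(X_\theta,\frac d{d\theta}X_\theta)$ has the law of $(X,Y)$. Hence
$$\sqrt{2/\pi}\;\mathbb E_s\mathbb E\|\nabla F^s(X)\|=\mathbb E_s\mathbb E|\nabla F^s(X)\cdot Y|\le G/\pi .$$
It follows that
$$\mathbb E_s\mathbb E\|\nabla F^s(X)\|\le\frac G{\sqrt{2\pi}},\qquad \mathbb E_s\mathbb E|F^s(X_0)-F^s(X_\theta)|\le\frac{G\theta}\pi .\tag{3}$$

For a general network, use (2) and let $\chi$ tend pointwise to $\mathbf 1_{(0,\infty)}$. Dominated convergence gives smooth functions $F_j^s$ that satisfy (3) and converge to $\mathbf 1_{E_s}$ in $L^1(\gamma)$ for every $s$. The second bound in (3) passes to the limit. Integration by parts in the definition of perimeter gives $\operatorname{Per}(E_s)\le\liminf_j\mathbb E\|\nabla F_j^s\|$, so the first bound does too. ∎

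## Appendix B. Proof of Theorem 3

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a set $E$ with $\gamma(E)=\Phi(a)$, where $a\in[-\infty,\infty]$, put
$$D(E)=\operatorname{Per}(E)-\varphi(a),\qquad \Gamma(E)=\varphi(0)-\|b(E)\| .$$
The Gaussian isoperimetric inequality states that $D(E)\ge0$.

### B.1 Required Lemmas for the Proof

**Lemma 2 (Barchiesi et al., 2017, Main Theorem).** *There is an absolute constant $c$ such that, in every dimension, every measurable $E$ with finite $a$ satisfies*
$$\varphi(a)-\|b(E)\|\le c\,(1+a^2)\,D(E).$$

**Lemma 3.** *Every measurable $E$ satisfies $\operatorname{dist}(E)^2\le2\Gamma(E)$ and $\operatorname{LSSR}(E)\le1-2/\pi+4\Gamma(E)$.*

*Proof.* Both claims are clear if $a$ is infinite. Otherwise choose a unit vector $\omega$ with $b=\|b\|\omega$. Let $H=\{\omega\cdot x>-a\}$ and $\delta=\gamma(E\triangle H)$. Since $\gamma(H)=\gamma(E)$ and $\gamma(|\omega\cdot x+a|\le t)\le t$, we have
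$$\Gamma\ge\varphi(a)-\|b\|=\int_{E\triangle H}|\omega\cdot x+a|\,d\gamma\ge\int_0^\delta(\delta-t)\,dt=\frac{\delta^2}2 .$$
For the second claim,
$$\operatorname{LSSR}\le1-4(\varphi(0)-\Gamma)^2\le1-2/\pi+8\varphi(0)\Gamma,$$
and $8\varphi(0)<4$. ∎

### B.2 Proof of Theorem 3

If $|m|\le1/2$, then $|a|<1$ and $|m|\ge2\varphi(1)|a|$. Hence $\varphi(0)-\varphi(a)\le\varphi(0)a^2/2\le m^2$. If $|m|>1/2$, then $\varphi(0)\le2m^2$. Using Lemma 2 in the first case, we get in both cases
$$\varphi(0)-\varphi(a)\le2m^2,\qquad \Gamma\le2m^2+2cD .$$
Theorem 2 with $G=1$ gives $\mathbb E_s\operatorname{Per}(E_s)\le\varphi(0)$. Therefore
$$\mathbb E_sD\le\mathbb E_s[\varphi(0)-\varphi(a)]\le2\,\mathbb E_sm^2,$$
and so $\mathbb E_s\Gamma\le(4c+2)\,\mathbb E_sm^2$. Lemma 3 gives both claims with $C=16c+8$. ∎

## Appendix C. Proofs Related to the Obstruction

We first make the network nonsingular on a ball. Going through the gates in order, shrink the ball so that each gate is singular either everywhere or nowhere on it. A gate that is singular everywhere outputs zero. Replace it by a gate with constant nonzero input and zero outgoing weights. This changes neither $G$ nor the function on the ball.

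Apply Lemma 1 with $t=x$, $k=1$ and all signs positive. The $r_i$ become analytic functions on the ball, and $F=u/z$. They generate a field $\mathcal K$ of finite degree $M$ over $\mathbb R(x)$. In particular, $F$ is algebraic.

### C.1 Required Lemmas for the Proof

**Lemma 4.** *Let $\sigma$ range over the $M$ embeddings of $\mathcal K$ over $\mathbb R(x)$ into an algebraic closure. Then*
$$N(x,y)=\prod_\sigma\big(y\,\sigma(z)-\sigma(u)\big)$$
*belongs to $\mathbb R[x,y]$, and $\deg_xN\le MG$.*

*Proof.* The relations $r_i^2=Q_i$ show that $u$ and $z$ are integral over $\mathbb R[x]$. The coefficients of $N$ are thus integral elements of $\mathbb R(x)$, hence polynomials.

Minus the total degree is a valuation on $\mathbb R(x)$, so it extends to the algebraic closure (Lang, 2002, Chapter XII). Applying $\sigma$ to $r_i^2=Q_i$, we see by induction that $\deg\sigma(r_i)$ is at most the weight of $r_i$. Hence $\sigma(u)$ and $\sigma(z)$ have degree at most $G$, and each coefficient of $N$ has degree at most $MG$. ∎

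**Lemma 5.** *A nonnegative analytic function on $\mathbb R$ that is not identically zero has exactly two analytic square roots.*

*Proof.* Its zeros are isolated and have even order. Take the positive root, and switch its sign on passing each zero of order $2j$ with $j$ odd. The result is analytic. Analytic functions on $\mathbb R$ form an integral domain, so the only other root is its negative. ∎

### C.2 Proof of Theorem 4

Let $P$ be as in Definition 4, and put $e=M/\deg_yP$. The conjugates $\sigma(F)$ run through the roots of $P$, each $e$ times. Thus $N=c(x)P^e$ for some nonzero $c\in\mathbb R(x)$. By Gauss's lemma, $c$ is a polynomial. Lemma 4 gives $e\deg_xP\le MG$, which is $\operatorname{ht}(F)\le G$.

Suppose now that an LN-Net computes a nonconstant rational function $p/q$, written in lowest terms. Since $G=1$, both $p$ and $q$ are affine. Restrict to a line through the ball on which $p/q$ is nonconstant. It is unbounded on that line.

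By Lemma 5 and induction, the functions $H_l,r_l$ in (1) continue analytically from an interval to the whole line. The identities (1) and $qu=p\,r_L$ persist, where $u=w^\top H_L+b\,r_L$. Since $\|H_l\|\le|r_l|$ for $l\ge1$, we have $|p/q|\le\|w\|+|b|$ outside a discrete set. This is a contradiction. ∎

### C.3 Proof of Theorem 5

Put $x=\tan\theta$ with $|\theta|<\pi/2$. Sufficiency follows from
$$SP_0(1,x)=(\cos\theta,\sin\theta),\qquad SP_0(1+\cos\theta,\sin\theta)=\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big).$$

For necessity, regard $\mathbb R(x)$ as a subfield of the meromorphic functions of $\theta\in\mathbb R$, and take the embeddings $\sigma$ into an algebraic closure of this larger field. Put
$$\hat H_l=\cos\theta\cdot\sigma(H_l),\qquad \hat r_l=\cos\theta\cdot\sigma(r_l),\qquad \hat u=\cos\theta\cdot\sigma(u).$$
These satisfy the recursion (1), with $\hat H_0=\sin\theta$ and $\hat r_0=\cos\theta$. By Lemma 5 and induction, they are all analytic on $\mathbb R$.

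For a nonzero periodic analytic function, let $\nu$ be its average number of real zeros per length $\pi$, counted with multiplicity.

*Step 1: a longer period costs zeros.* Fix $\sigma$. For $l\ge1$, the vector $y_l=\hat H_l/\hat r_l$ is meromorphic and has unit length, so it is analytic. Put $h_1=\hat H_1$ and $\rho_1=\hat r_1$. For $l\ge2$, put $h_l=W_ly_{l-1}+b_l$ and $\rho_l=\hat r_l/\hat r_{l-1}$. Then $\rho_l$ is an analytic square root of $\|h_l\|^2$, and $y_l=h_l/\rho_l$.

The vector $h_1$ has period $2\pi$. Suppose $h_l$ has period $T=2\pi\cdot2^i$. Then $\rho_l(\theta+T)=\pm\rho_l(\theta)$, with one sign for all $\theta$.

- With the plus sign, $y_l$ has period $T$.
- With the minus sign, $y_l$ has period $2T$. Also $\rho_l$ vanishes in every interval of length $T$, so $\nu(\rho_l)\ge2^{-i-1}$.

Let $j$ be the number of layers in which the second case occurs. Since $\hat r_L=\rho_1\cdots\rho_L$,
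$$\sigma(F)\text{ has period }2\pi\cdot2^j,\qquad \nu(\hat r_L)\ge1-2^{-j}.\tag{4}$$

*Step 2: some conjugate has few zeros.* By Lemma 4 with $y=0$, the product of the $M$ functions $\hat u$ is $\cos^M\theta$ times a nonzero polynomial in $\tan\theta$ of degree at most $M$. This is a trigonometric polynomial of degree at most $M$, so it has $\nu\le M$. The factors have a common period by Step 1. Hence $\nu(\hat u)\le1$ for some $\sigma$, which we now fix.

*Step 3: comparison.* The derivation $d/d\theta=(1+x^2)\,d/dx$ extends uniquely to algebraic extensions of $\mathbb R(x)$, so it commutes with $\sigma$. From $F''=-\alpha^2F$ we get $\sigma(F)=A\cos(\alpha\theta+\theta_0)$ with $A\ne0$. Since $\hat u=\hat r_L\,\sigma(F)$, (4) gives
$$1\ge\nu(\hat u)=\nu(\hat r_L)+\alpha\ge1-2^{-j}+\alpha .$$
So $2^j\alpha\le1$. The period in (4) makes $2^j\alpha$ a positive integer. Therefore $\alpha=2^{-j}$. ∎

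## Appendix D. Proof of Theorem 6

Put $\theta=\arctan x$, and let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$. Here "positive" means positive for all real $\theta$. We say that a layer *spans* a function if that function is an affine combination of its outputs.

### D.1 Required Lemma for the Proof

**Lemma 6.** *Let $\Delta,q\in\mathcal T_N$ be positive. If a layer spans $\mathcal T_N/\Delta$, then one SP gate of dimension $2N+3$ in the next layer can span $\mathcal T_N/q$.*

*Proof.* Let $e=(1,\cos\theta,\sin\theta,\dots,\cos N\theta,\sin N\theta)$, so that $\|e\|^2=N+1$. For large $\lambda$, the function $\lambda^2q^2-\epsilon\Delta^2-(N+1)$ is a positive element of $\mathcal T_{2N}$. By the Fejér–Riesz theorem, it equals $|R(e^{i\theta})|^2$ for a complex polynomial $R$ of degree at most $2N$.

Write $e^{-iN\theta}R(e^{i\theta})=a+ib$ with $a,b\in\mathcal T_N$, and feed the gate $h=(e,a,b)/\Delta$. Then $\|h\|^2+\epsilon=\lambda^2q^2/\Delta^2$, so
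$$SP_\epsilon(h)=\frac{(e,a,b)}{\lambda q}.\qquad∎$$

### D.2 Proof of Theorem 6

In the first layer, use
$$SP_\epsilon(1,\sqrt{1+\epsilon}\,x)=\big(\cos\theta/\sqrt{1+\epsilon},\ \sin\theta\big).$$
This spans $\mathcal T_1$. Here and in the last layer, unneeded groups duplicate the first group.

Suppose a layer spans $\mathcal T_N/\Delta$ with $\Delta\in\mathcal T_N$ positive. Apply Lemma 6 in the $g$ groups of the next layer, with $q_j=j+1+\cos N\theta$ for $j=1,\dots,g$. Their product $\Delta'$ is a positive element of $\mathcal T_{gN}$.

By partial fractions, the functions $1/q_j$ span $(\cos N\theta)^i/\Delta'$ for $0\le i<g$. The product-to-sum formulas give
$$\mathcal T_{iN}+\cos(N\theta)\,\mathcal T_{iN}=\mathcal T_{(i+1)N}\qquad(i\ge1).$$
Hence the new layer spans $\mathcal T_{gN}/\Delta'$. After $1+\lceil\log_gn\rceil$ layers, we have $N\ge n$.

Write $F=p/q$ in lowest terms. Since $F$ is bounded, we may take $q>0$ on $\mathbb R$, and then $\deg p\le\deg q=n$ with $n$ even. The functions
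$$\tilde p=\cos^n\theta\;p(\tan\theta),\qquad \tilde q=\cos^n\theta\;q(\tan\theta)$$
belong to $\mathcal T_N$, and $\tilde q$ is positive. One more application of Lemma 6 spans $\tilde p/\tilde q=F$. The total depth is $\lceil\log_gn\rceil+2$. ∎
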